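# A Short Convergence Proof for the Self-Adaptive Relaxed-PPA Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that Fu's self-adaptive relaxed proximal point method for linearly constrained convex programming converges to a primal-dual solution. As in the original paper, we require that such a solution exist and that the proximal parameters be changed only finitely often outside the backtracking loop. The objective may be any finite convex function, and no bound on the parameters in terms of the constraint matrix is imposed. The argument follows the classical contraction strategy, but needs only one inequality for the Lagrangian and one identity for the stepsize test. A one-dimensional example shows that the restriction on parameter changes cannot be dropped.

## 1. Introduction

The problem of interest is

$$\min\{\theta(x)\mid Ax=b\ (\text{or } Ax\ge b),\ x\in\mathcal X\},\tag{1}$$

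with $\theta:\mathbb R^n\to\mathbb R$ convex, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $\mathcal X\subset\mathbb R^n$ closed and convex. Fu [1] proposed a relaxation of the proximal point algorithm (PPA) [2] for (1), building on [3]. It computes a predictor by two proximal steps, accepts the proximal parameters $r,s>0$ if a computable test holds, and then makes a correction. The main result of [1], Theorem 11, is that the iterates converge to a primal-dual solution. We prove it under the following conventions of that paper.

**Assumption 1.** Problem (1) has a primal-dual solution, that is, its Lagrangian has a saddle point.

**Assumption 2.** Outside the backtracking loop, $(r,s)$ is changed only finitely often. A backtracking step decreases neither $r$ nor $s$, and multiplies $rs$ by at least a fixed $\rho>1$.

Assumption 1 is used throughout [1] and is implied by the conclusion of the theorem. The first part of Assumption 2 is [1, Remark 7]. The backtracking rule of [1, Algorithm 3] satisfies the second part with $\rho=2$, and Remark 7 below removes the need for $\rho$. The further assumption in [1] that the proximal map is cheap to evaluate plays no role in convergence.

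Our proof is simpler than the earlier ones in two respects. First, it uses no operator theory. One inequality for the Lagrangian gives both the contraction and the optimality of the limit, and the only facts needed about the Lagrangian gap are that it is antisymmetric and continuous. Second, one identity controls the stepsize test for both metrics proposed in [1]. It replaces two separate estimates, improves their constant from $1/2$ to $4/9$, and shows that these metrics eventually stop changing.

This is the shortest complete proof of the theorem that we know. The gain is one of economy within the contraction strategy, and we do not claim a new convergence principle.

Section 2 fixes notation and Section 3 compares the earlier proofs. Section 4 states the method and proves the two lemmas, and Section 5 proves the theorem. Section 6 gives examples concerning the assumptions, and Section 7 concludes.

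## 2. Preliminaries

Let $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints. Put $\Omega=\mathcal X\times\Lambda$ and $L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$. For $v=(y,\mu)$ and $u=(x,\lambda)$, define the gap

$$\Delta(v,u)=L(y,\lambda)-L(x,\mu).$$

Then $\Delta(v,u)=-\Delta(u,v)$. Moreover $\Delta$ is continuous, because a finite convex function on $\mathbb R^n$ is continuous. The set of saddle points is

$$\Omega^*=\{u^*\in\Omega\mid \Delta(u^*,u)\le0\ \text{ for all }u\in\Omega\}.\tag{2}$$

This is the solution set of the variational inequality $\mathrm{VI}(\Omega,F)$ of [1], which asks for $(x^*,\lambda^*)\in\Omega$ and $f\in\partial\theta(x^*)$ with

$$(x-x^*)^T(f-A^T\lambda^*)\ge0,\qquad(\lambda-\lambda^*)^T(Ax^*-b)\ge0\qquad\text{for all }(x,\lambda)\in\Omega.$$

Indeed, both descriptions say that $x^*$ minimizes $L(\cdot,\lambda^*)$ on $\mathcal X$ and that $\lambda^*$ maximizes $L(x^*,\cdot)$ on $\Lambda$. Here we use the standard fact that $x^*\in\mathcal X$ minimizes a finite convex function on $\mathcal X$ if and only if some subgradient $g$ at $x^*$ satisfies $(x-x^*)^Tg\ge0$ on $\mathcal X$ [4, Theorem 27.4]. This fact serves only to translate between the two formulations.

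We also use the usual proximal inequality. If $h$ is convex and $p$ minimizes $h+\frac c2\|\cdot-a\|^2$ on a convex set $C$, then

$$h(p)-h(y)\le c\,(p-y)^T(a-p)\qquad\text{for all }y\in C.\tag{3}$$

To see this, compare $p$ with $p+t(y-p)$ for $0<t\le1$. Convexity gives

$$0\le t\,[h(y)-h(p)]+ct\,(y-p)^T(p-a)+\tfrac c2t^2\|y-p\|^2.$$

Divide by $t$ and let $t\downarrow0$.

Finally, $\|v\|_G^2=v^TGv$, and $\|A\|$ is the spectral norm, so that $\|A\|^2=\|A^TA\|$.

## 3. The Existing Related Proofs

### 3.1. The Original Proof

The analysis in [1] follows the projection and contraction methods of He [5]. It uses the monotonicity of $F$, bounds a progress function below by a quadratic, maximizes that quadratic, and ends with a cluster point argument. We keep its contraction inequality and its use of a cluster point.

Two steps there need additional arguments. The passage from (61) to (62) in [1] takes a limit inside $F$, although $F$ contains a choice of subgradient and need not be continuous. Also, the metric $G$ is treated as constant, although both proposed choices depend on the adaptive parameters. In our proof the first issue does not arise, and Lemma 3 settles the second.

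### 3.2. Separation and Projection

The corrector is a relaxed projection onto a half-space containing $\Omega^*$. This principle underlies the method of Solodov and Svaiter [6] and the general schemes in [7–9]. A proof can be assembled from [8, Proposition 4.1]. It uses the maximal monotonicity of the saddle point operator, the closedness of its graph, the projection formula for a half-space, and a convergence theorem for Fejér sequences. We need none of these.

The ready-made results [8, Theorem 4.2] and [9, Theorem 2] assume a monotone kernel. For the present method this means $rs\ge\|A\|^2/4$, which the stepsize test does not enforce (see Example 9).

### 3.3. Proofs by Function Values

Lemma 4 below is the prediction inequality of He and Yuan [10, 11], written in terms of $L$, and it is not new. Their framework [11] assumes that the prediction matrix has positive definite symmetric part, which here means $rs>\|A\|^2/4$. Kudria, Luo, and Luo [12, Theorem 3.2] treat a different method with fixed proximal parameters. They obtain contraction from the Lagrangian gap and identify the limit by a separate fixed point argument. The idea that backtracking is triggered only finitely often is also familiar; see [13].

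## 4. The Self-Adaptive Relaxed-PPA Method

### 4.1. The Method

Put

$$M=\begin{pmatrix}rI_n&A^T\\0&sI_m\end{pmatrix},\qquad H=\begin{pmatrix}rI_n&0\\0&sI_m\end{pmatrix}.$$

The metric $G$ is either a fixed symmetric positive definite matrix or one of the two choices proposed in [1], namely $G=H$ and $G=MH^{-1}M^T$. We suppress the dependence of $r,s,M,H,G$ on the iteration.

**Algorithm 1** ([1]).

*Step 1.* Choose $\gamma\in(0,2)$, $\kappa>4$, $r,s>0$, and $u^0=(x^0,\lambda^0)\in\mathbb R^n\times\Lambda$.

*Step 2.* Compute $\tilde u^k=(\tilde x^k,\tilde\lambda^k)$ from

$$\tilde x^k=\arg\min_{x\in\mathcal X}\Big\{L(x,\lambda^k)+\frac r2\|x-x^k\|^2\Big\},\qquad
\tilde\lambda^k=\arg\min_{\lambda\in\Lambda}\Big\{-L(\tilde x^k,\lambda)+\frac s2\|\lambda-\lambda^k\|^2\Big\}.$$

Set $d^k=G^{-1}M(u^k-\tilde u^k)$ and $\varphi_k=(u^k-\tilde u^k)^TM(u^k-\tilde u^k)$.

*Step 3.* If the test

$$\varphi_k\ge\tfrac14\|d^k\|_G^2\tag{4}$$

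fails, increase $r,s$ and return to Step 2.

*Step 4.* Set $u^{k+1}=u^k-\gamma\alpha_k^*d^k$, where $\alpha_k^*=\varphi_k/\|d^k\|_G^2$.

*Step 5.* If $\varphi_k\ge\kappa\|d^k\|_G^2$, halve $r$ and $s$, subject to Assumption 2. Return to Step 2 with $k+1$ in place of $k$.

Completing the squares in Step 2 gives the formulas printed in [1]. If $d^k=0$, we put $\alpha_k^*=1$. Thus every accepted step satisfies $\varphi_k=\alpha_k^*\|d^k\|_G^2$ with $\alpha_k^*\ge1/4$.

### 4.2. The Test and the Predictor

**Lemma 3.** *If $G=H$ or $G=MH^{-1}M^T$, then (4) holds whenever $rs\ge\frac49\|A\|^2$.*

*Proof.* We claim that, for suitable $p\in\mathbb R^n$ and $q\in\mathbb R^m$,

$$\|d^k\|_G^2=r\|p\|^2+s\|q\|^2,\qquad\varphi_k=\|d^k\|_G^2\pm q^TAp.\tag{5}$$

If $G=MH^{-1}M^T$, take $(p,q)=u^k-\tilde u^k$. Since $M^TG^{-1}M=H$, (5) holds with the plus sign. If $G=H$, take $(p,q)=d^k$. Then $u^k-\tilde u^k=(p-A^Tq/r,\,q)$ and $\varphi_k=(u^k-\tilde u^k)^THd^k$, so (5) holds with the minus sign. In both cases,

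$$|q^TAp|\le\frac{\|A\|}{2\sqrt{rs}}\big(r\|p\|^2+s\|q\|^2\big)\le\tfrac34\|d^k\|_G^2.\qquad\square$$

**Lemma 4.** *For every $u\in\Omega$,*

$$\Delta(\tilde u^k,u)\le(\tilde u^k-u)^TGd^k.\tag{6}$$

*Proof.* Applying (3) to the two minimizations in Step 2 gives

$$\begin{aligned}L(\tilde x^k,\lambda^k)-L(x,\lambda^k)&\le r(\tilde x^k-x)^T(x^k-\tilde x^k),\\
L(\tilde x^k,\lambda)-L(\tilde x^k,\tilde\lambda^k)&\le s(\tilde\lambda^k-\lambda)^T(\lambda^k-\tilde\lambda^k).\end{aligned}$$

Add $(\tilde x^k-x)^TA^T(\lambda^k-\tilde\lambda^k)$ to both sides of the first line. Its left side becomes $L(\tilde x^k,\tilde\lambda^k)-L(x,\tilde\lambda^k)$. The sum of the two lines is then $\Delta(\tilde u^k,u)\le(\tilde u^k-u)^TM(u^k-\tilde u^k)$, which is (6). $\square$

## 5. Convergence Analysis

The following statement contains Theorems 10 and 11 of [1].

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and that $G$ is fixed, or $G=H$, or $G=MH^{-1}M^T$. Let $\{u^k\}$ be an infinite sequence generated by Algorithm 1. Then, for every $u^*\in\Omega^*$ and with the metric of iteration $k$,*

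$$\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2-\frac{\gamma(2-\gamma)}{16}\|d^k\|_G^2.\tag{7}$$

*Moreover, $\{u^k\}$ converges to a point of $\Omega^*$.*

*Proof.* By (6) and (2), $(\tilde u^k-u^*)^TGd^k\ge-\Delta(u^*,\tilde u^k)\ge0$. Hence $(u^k-u^*)^TGd^k\ge\varphi_k=\alpha_k^*\|d^k\|_G^2$, and

$$\|u^k-u^*-\gamma\alpha_k^*d^k\|_G^2\le\|u^k-u^*\|_G^2-\gamma(2-\gamma)(\alpha_k^*)^2\|d^k\|_G^2.$$

Since $\alpha_k^*\ge1/4$, this gives (7).

From some iteration on, $r$ and $s$ change only by backtracking. They are therefore bounded away from zero, and

$$M^{-1}=\begin{pmatrix}I_n/r&-A^T/(rs)\\0&I_m/s\end{pmatrix}$$

is bounded. If $G$ depends on $r,s$, only finitely many further backtracking steps occur, because each multiplies $rs$ by at least $\rho$ and Lemma 3 applies. After discarding finitely many iterates, we may thus assume that $G$ is constant.

Now (7) shows that $\{u^k\}$ is bounded and that $d^k\to0$. Consequently $u^k-\tilde u^k=M^{-1}Gd^k\to0$. Along some subsequence, $u^k$ and $\tilde u^k$ have a common limit $u^\infty$, which lies in the closed set $\Omega$. Taking this limit in (6) gives $\Delta(u^\infty,u)\le0$ for all $u\in\Omega$, so $u^\infty\in\Omega^*$. By (7), $\|u^k-u^\infty\|_G$ is nonincreasing. It tends to zero along a subsequence, and hence it tends to zero. $\square$

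For $G=H$ and $G=MH^{-1}M^T$, Lemma 3 also shows that every backtracking loop ends, so the infinite sequence always exists. The next two remarks treat variants of the method and are not needed for Theorem 5.

**Remark 6 (the other algorithms of [1]).** The dual-primal method [1, Algorithm 2] first computes $\tilde\lambda^k$ from $L(x^k,\cdot)$ and then $\tilde x^k$ from $L(\cdot,\tilde\lambda^k)$. It uses

$$M=\begin{pmatrix}rI_n&0\\-A&sI_m\end{pmatrix}.$$

In Lemma 4, the first line now has $\tilde\lambda^k$ in place of $\lambda^k$ on its left side, and the second has $x^k$ in place of $\tilde x^k$. Adding $-(\tilde\lambda^k-\lambda)^TA(x^k-\tilde x^k)$ to the second line and summing gives (6). In Lemma 3, the same choices of $(p,q)$ give (5) with the signs exchanged. The proof of Theorem 5 then applies unchanged.

The rule of [1, Algorithm 4] changes $(r,s)$ finitely often and keeps $rs\ge\frac12\|A\|^2$. For the two proposed metrics it never backtracks, by Lemma 3, so it is covered as well.

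**Remark 7 (arbitrary increases).** Theorem 5 remains true if backtracking increases $r,s$ by arbitrary amounts. For fixed $G$, the factor $\rho$ was not used.

For the other two metrics, discard the iterations up to the last change outside backtracking. The accepted values $r_k,s_k$ are then nondecreasing. They are bounded, since by Lemma 3 they stop changing once $r_ks_k\ge\frac49\|A\|^2$. On a compact box in $(0,\infty)^2$, the matrix $G(r,s)$ is Lipschitz and uniformly positive definite. So there is a constant $C$ with

$$G_{k+1}\preceq\big[1+C(r_{k+1}-r_k+s_{k+1}-s_k)\big]G_k.$$

The matrices $\hat G_k=e^{-C(r_k+s_k)}G_k$ are therefore nonincreasing, bounded, and uniformly positive definite. By (7),

$$\|u^{k+1}-u^*\|_{\hat G_{k+1}}^2\le\|u^k-u^*\|_{\hat G_k}^2-\frac{\gamma(2-\gamma)}{16}\|d^k\|_{\hat G_k}^2.$$

The last paragraph of the proof of Theorem 5 applies with this inequality in place of (7). This is the standard variable metric device; compare [14].

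## 6. Examples Concerning the Assumptions

In [1], Assumption 1 is inferred from the solvability of (1). That inference needs a constraint qualification, which is why we assume a saddle point directly.

**Example 8.** Minimize $x_1$ over the closed unit disc subject to $x_2=1$. The only feasible point is $x^*=(0,1)$. For every $\lambda$,

$$\min_{x\in\mathcal X}L(x,\lambda)=\lambda-\sqrt{1+\lambda^2}<0=L(x^*,\lambda).$$

Thus (1) is solvable, but $\Omega^*$ is empty.

Remark 7 of [1] warns against unlimited use of Step 5 but gives no example. We construct one by prescribing the iterates and then fitting a convex function to them.

**Example 9.** Take $n=m=1$, $\mathcal X=\mathbb R$, and the constraint $x=0$. Let $G=H$, $\gamma=1$, and $\kappa=5$. Put

$$t_k=\frac{2^{-k}}{20},\qquad a_k=1+\frac5{1+25t_k^2}\in(5,6).$$

Starting from $(x^0,\lambda^0)=(1,0)$, define

$$y_k=\frac{x^k}{1+4t_k^2},\qquad x^{k+1}=x^k-5a_kt_k^2y_k,\qquad\lambda^{k+1}=\lambda^k+a_kt_ky_k.\tag{8}$$

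Since $\sum_k30t_k^2=0.1$, induction gives $x^k\in[0.9,1]$ and $y_k\in[0.8,1]$. Hence $\xi_k=-t_k^2y_k$ increases strictly to $0$. The numbers

$$f_k=\lambda^k+t_k(x^k-\xi_k)=\lambda^k+t_ky_k(1+5t_k^2)$$

satisfy $\lambda^k\le f_k\le\lambda^{k+1}$. As $\sum_kt_k<\infty$, they increase to a finite limit $f_\infty$.

Let $g$ interpolate the points $(\xi_k,f_k)$ linearly, with $g=f_0$ to the left of $\xi_0$ and $g=f_\infty$ on $[0,\infty)$. Then $g$ is continuous and nondecreasing. So $\theta(x)=\int_0^xg$ is convex and continuously differentiable, and $\Omega^*=\{(0,f_\infty)\}$.

Run Algorithm 1 from $(1,0)$ with $r=s=t_0$ and no limit on Step 5. Suppose that it has reached $(x^k,\lambda^k)$ with $r=s=t_k$. The definition of $f_k$ gives $\tilde x^k=\xi_k$, and then $\tilde\lambda^k=\lambda^k+t_ky_k$. Therefore

$$u^k-\tilde u^k=y_k(1+5t_k^2,\,-t_k),\qquad d^k=y_k(5t_k^2,\,-t_k),\qquad\alpha_k^*=\frac{6+25t_k^2}{1+25t_k^2}=a_k.$$

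The test (4) holds, even though $rs\le1/400$ and $\|A\|=1$. Step 4 produces (8), and Step 5 halves $r$ and $s$ because $a_k>\kappa$. By induction, the algorithm follows (8) forever. Thus $x^k\ge0.9$ for all $k$, whereas the only feasible point is $0$.

## 7. Conclusions

Given a saddle point and finitely many parameter changes outside backtracking, the convergence of the self-adaptive relaxed-PPA method follows from the identity (5), the inequality (6), and the Bolzano–Weierstrass theorem. The proof covers nonsmooth objectives, both types of constraint, every $\gamma\in(0,2)$, any fixed metric, and both adaptive metrics of [1]. Neither of these two hypotheses can simply be omitted. It would be useful to know which rules that decrease the parameters infinitely often still preserve convergence.

## References

[1] X. Fu, "A general self-adaptive relaxed-PPA method for convex programming with linear constraints," *Abstract and Applied Analysis*, vol. 2013, Article ID 492305, 2013.

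[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[3] Y. F. You, X. L. Fu, and B. S. He, "Lagrangian PPA-based contraction methods for linearly constrained convex optimization," *Pacific Journal of Optimization*, as cited in [1].

[4] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[5] B. He, "A class of projection and contraction methods for monotone variational inequalities," *Applied Mathematics and Optimization*, vol. 35, pp. 69–76, 1997.

[6] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *Journal of Convex Analysis*, vol. 6, pp. 59–70, 1999.

[7] P. Latafat and P. Patrinos, "Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators," *Computational Optimization and Applications*, vol. 68, pp. 57–93, 2017.

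[8] M. N. Bùi and P. L. Combettes, "Warped proximal iterations for monotone inclusions," arXiv:1908.07077.

[9] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," arXiv:1908.07449.

[10] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective," *SIAM Journal on Imaging Sciences*, vol. 5, pp. 119–149, 2012.

[11] B. He and X. Yuan, "On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization," arXiv:2204.11522.

[12] S. Kudria, J. Luo, and X. Luo, "PAPC-LP: a predictor–corrector method for large-scale linear programming," arXiv:2612.38892.

[13] T. Goldstein, M. Li, X. Yuan, E. Esser, and R. Baraniuk, "Adaptive primal-dual hybrid gradient methods for saddle-point problems," arXiv:1305.0546.

[14] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," *Nonlinear Analysis*, vol. 78, pp. 17–31, 2013.
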